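# Minimax-Optimal Stochastic Cox Regression without Auxiliary Normalizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the minimizer of the full Cox partial likelihood can be computed from $T$ reads of covariate vectors. Iashchinskaia and Gladin (2026) obtain mean squared error $O((\log T/T)^{4/5})$, using a growing number of auxiliary variables and assuming that every risk set contains a fixed fraction of the sample. We determine the optimal error. Suppose covariates have norm at most $X$, the curvature is at least $\nu$, and the normalized second moment of the risk weights is at most $\kappa$, with $\kappa\ge2$. For every $T$, the minimax error over all adaptive randomized algorithms is of order $(X^2/\nu^2)\min\{1,\kappa/T\}$. No condition on risk-set sizes or on the range of the linear predictor is needed. If the logarithm of the sample size is at most $T^{1/3}$, we also find the leading constant: the minimax error is asymptotic to $(1+2\sqrt{\kappa-1})^2X^2/(\nu^2T)$. Both bounds are attained by projected stochastic gradient descent with $O(d)$ memory. After a localization stage, the same rate and constant hold when the moment and curvature conditions are imposed only at the solution.

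## 1 Introduction

Our subject is Cox regression on data sets for which a complete pass is expensive. Each failure contributes to the partial likelihood a LogSumExp term over its risk set (Cox, 1972). The gradient of this term is a ratio of two sums, so its natural subsample estimate is biased.

Iashchinskaia and Gladin (2026), henceforth IG, handle the ratio with a softplus surrogate in which neighboring failures share an auxiliary variable. With $K$ groups, their squared bias is $O(K^{-4})$ and their stochastic error is $O(K\log T/T)$. The best choice of $K$ gives their main computational result, a mean squared error of $O((\log T/T)^{4/5})$ relative to the full Cox solution (IG, Corollary 4.2).

The exponent alone can be improved by classical means. If all linear predictors lie in $[-M,M]$, rejection sampling gives an exact stochastic gradient for at most $e^{2M}$ expected reads, and hence an error of order $e^{2M}/T$. IG avoid this factor by working with the normalized second moment $\kappa$ of the risk weights, which can be arbitrarily smaller than $e^{2M}$. The question is therefore what accuracy is possible in terms of $\kappa$.

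We answer it with matching upper and lower bounds. We keep IG's idea of grouping neighboring failures, but use the groups as sampling strata. Each step draws one failure per group and estimates its risk-set mean without bias. The objective is never altered and nothing is stored for a group. Because risk sets are nested, the noise from choosing the failures decreases as $K^{-2}$. The two remaining sources of noise turn out to be unavoidable, including their constants.

Our contributions are:

- **The optimal rate at every budget.** The minimax mean squared error is of order $(X^2/\nu^2)\min\{1,\kappa/T\}$, with absolute constants (Theorem 4.2(a)). The upper bound does not involve IG's minimum risk-set fraction, their local weight ratio $L_q$, or the predictor bound $M$.
- **The exact constant.** On a class containing the setting of IG, $T$ times the minimax error converges to $(1+2\sqrt{\kappa-1})^2X^2/\nu^2$ (Theorem 4.2(b)). The lower bound allows unlimited memory and computation, while our method stores $O(d)$ numbers.
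- **Conditions at a single point.** The rate and the constant persist when dispersion and curvature are controlled only at the minimizer (Theorem 4.3). The budget that guarantees first-order statistical equivalence falls from $T\gg N^{5/4}\log N$ to $T\gg N$ (Corollary 4.4).

Section 3 sets up two general tools. Section 4 applies them to Cox regression and states the main results. All proofs are in the appendix.

## 2 Related work

**Scalable Cox optimization.** The closest work is IG. We adopt their objective, access model and moment $\kappa$, and we use their mixture representation of neighboring risk sets. Achab et al. (2015) combine MCMC with variance reduction and periodic full gradients. Blanchet et al. (2017) construct unbiased multilevel gradients and apply them to the partial likelihood. Such gradients also give a $1/T$ rate, but their variance bounds depend on uniform derivative bounds for the composed functions, which for Cox regression are exponential in $M$. Mini-batch partial likelihood targets a batch-dependent objective (Zeng et al., 2026), and we use it only for localization.

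Optimal subsampling (Zhang et al., 2024) optimizes sampling probabilities for a particular weighted estimator. Nan et al. (2004) derive information bounds for Cox models with missing covariates. Our criterion is different from both: it is the worst case over fixed data sets, with no survival model assumed, and it allows every adaptive algorithm.

**LogSumExp optimization.** Softplus and exponential variational methods keep one variable per normalizer (Gladin et al., 2025; Wei et al., 2026). Tyurin et al. (2026) also treat the general convex problem under second-moment assumptions. Our exact constant relies on nesting, which is absent from the general problem.

Removing the bias of a self-normalized average is an established technique. Middleton et al. (2019) do so by coupling particle independent Metropolis–Hastings chains. Deligiannidis et al. (2024) give conditions under which this approach is asymptotically as efficient as self-normalized importance sampling. The estimator in Section 3 borrows their symmetric pair of batches and their geometric acceptance times. It replaces the coupled chains by a scalar correction, which makes the uniform bounds we need short to prove. We use it only as a tool.

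## 3 Stochastic gradients for LogSumExp terms

Throughout, $\kappa\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences.

Let $(W,Z)$ be a random pair with $W>0$, $\|Z\|\le X$ and $\mathbb EW^2\le\kappa(\mathbb EW)^2<\infty$. Put
$$
g=\frac{\mathbb E[WZ]}{\mathbb EW},\qquad \sigma^2=\frac{\mathbb E[W^2\|Z-g\|^2]}{(\mathbb EW)^2}.
$$
For $W=e^{\beta^\top Z}$, the vector $g$ is the gradient of $\log\mathbb Ee^{\beta^\top Z}$.

A *batch* consists of $b$ independent copies of $(W,Z)$. Its weight is $A=b^{-1}\sum W$ and its value is $h=\sum WZ/\sum W$. Given integers $b,R\ge1$, define an estimator $H$ as follows.

1. Draw two batches and label them so that $A_-\le A_+$. Set $\rho=A_-/A_+$ and $p=1-\rho$.
2. Independently generate $R$ copies of the following variable $Y$. With probability $1-p$, set $Y=0$. Otherwise start from $u_0=1$. For $l=1,2,\dots$, draw a fresh batch weight $A_l'$ and $U_l\sim\operatorname{Unif}(0,1)$, and set $u_l=\min\{u_{l-1},U_lA_-/A_l'\}$. Stop at the first index $\tau$ with $u_\tau\le\rho$, and set
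$$Y=\frac1p\sum_{l=1}^\tau l\,(u_{l-1}-\rho).$$
3. With $\bar Y$ the mean of the $R$ copies, return
$$H=\frac{h_++h_-}2+\frac{\bar Y}2\,(h_+-h_-).$$

All sums can be accumulated online, so $O(d)$ memory suffices when $Z\in\mathbb R^d$.

**Proposition 3.1.** *Let $b\ge\kappa$ and $\epsilon=\kappa/b$. Then $\mathbb EH=g$ and*
$$
\mathbb E\|H-g\|^2\le\frac{\sigma^2}{2b}+CX^2\epsilon\Big(\sqrt\epsilon+\frac1R\Big),\qquad \sigma^2\le4(\kappa-1)X^2. \tag{1}
$$
*The number $S$ of pairs drawn satisfies*
$$
\mathbb ES\le2b(1+2R\sqrt\epsilon),\qquad\operatorname{Var}S\le64b^2R^2. \tag{2}
$$

The second tool is the standard strongly convex SGD recursion (Nemirovski et al., 2009), arranged so that the variance appears with constant one.

**Lemma 3.2.** *Let $F$ be differentiable, and let $F+\frac\lambda2\|\cdot\|^2$ be $\nu$-strongly convex on a compact convex set $\mathcal B$, with $\nu>0$, $0\le\lambda\le\nu$ and minimizer $\beta^\star$. Starting in $\mathcal B$, iterate*
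$$
\beta_{t+1}=\operatorname{proj}_{\mathcal B}\Big[\beta_t-\frac{\lambda\beta_t+G_t}{\nu t}\Big], \tag{3}
$$
*where $\mathbb E_tG_t=\nabla F(\beta_t)$ and $\mathbb E_t\|G_t-\nabla F(\beta_t)\|^2\le V$. Then*
$$
\mathbb E\|\beta_{n+1}-\beta^\star\|^2\le\frac V{\nu^2n}+\frac1{\nu^2n^2}\sum_{t=1}^n\mathbb E\|\nabla F(\beta_t)-\nabla F(\beta^\star)\|^2 .
$$

## 4 Cox regression with stratified risk sets

### 4.1 Cox objective and cost model

**Full Cox objective.** There are $N$ subjects with times $y_j$ and covariates $x_j\in\mathbb R^d$. The set $\mathcal E$ of observed failures has $m\ge1$ elements. For $i\in\mathcal E$, let $\mathcal R_i=\{j:y_j\ge y_i\}$ and $n_i=|\mathcal R_i|$. Ties are allowed under the Breslow convention. Define
$$
a_i(\beta)=\log\Big(\frac1{n_i}\sum_{j\in\mathcal R_i}e^{\beta^\top x_j}\Big),\qquad
F(\beta)=\frac1m\sum_{i\in\mathcal E}\{a_i(\beta)-\beta^\top x_i\},\qquad
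\mathcal L=F+\frac\lambda2\|\cdot\|^2,
$$
with $\lambda\ge0$. Let $\beta^\star$ minimize $\mathcal L$ on a compact convex set $\mathcal B$. We use two data quantities:
$$
\kappa(\beta)=\max_{i\in\mathcal E}e^{a_i(2\beta)-2a_i(\beta)},\qquad
\Lambda=\log\frac{\max_in_i}{\min_in_i}\le\log N .
$$
The first is IG's normalized second moment. Their risk-set assumption implies that $\Lambda$ is bounded.

Call an instance *admissible* if
$$
\max_j\|x_j\|\le X,\qquad\kappa(\beta)\le\kappa,\qquad\nabla^2\mathcal L(\beta)\succeq\nu I\qquad(\beta\in\mathcal B). \tag{4}
$$

**Cost model.** An algorithm knows the times, $\mathcal E$, $\lambda$, $\mathcal B$ and the bounds $(X,\kappa,\nu)$. A *read* reveals one vector $x_j$. Reads may be randomized and adaptive, and at most $T$ are allowed on every run. One iteration of IG's method makes two reads. The minimax error is
$$
\mathfrak M_T(\Lambda_0)=\inf_{\text{algorithms}}\ \sup_{\text{admissible instances with }\Lambda\le\Lambda_0}\mathbb E\|\widehat\beta-\beta^\star\|^2 .
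$$
The supremum includes all $N$, $d$, $\lambda$ and $\mathcal B$. The expectation is over the algorithm's randomness only.

Like IG, we assume that times have been sorted, so that a uniform member of a risk set is available in constant time. Our methods then use $O(d)$ arithmetic per read, one projection per step, and $O(d)$ working memory.

### 4.2 Grouping without bias

List the failures in time order. For $u\in(0,1]$, let $i(u)$ be the failure in position $\lceil mu\rceil$. Fix integers $K,Q,b,R\ge1$ and make the following draws independently.

- For each $k\le K$, draw $u$ uniformly from $((k-1)/K,k/K]$ and set $I_k=i(u)$. Let $H_k$ be the estimator of Section 3 for $(W,Z)=(e^{\beta^\top x_J},x_J)$, with $J$ uniform on $\mathcal R_{I_k}$.
- Draw $I_1',\dots,I_Q'$ uniformly from $\mathcal E$.

The stochastic gradient is
$$
G(\beta)=\frac1K\sum_{k=1}^KH_k-\frac1Q\sum_{q=1}^Qx_{I_q'} . \tag{5}
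$$
The groups are visited one after another, and only the running sum is kept.

**Proposition 4.1.** *Assume (4), let $b\ge\kappa$, and put $\epsilon=\kappa/b$. For every $\beta\in\mathcal B$, we have $\mathbb EG(\beta)=\nabla F(\beta)$ and*
$$
\mathbb E\|G(\beta)-\nabla F(\beta)\|^2\le V:=X^2\left[\frac{4(\kappa-1)}{2Kb}+\frac1Q+\frac{C\epsilon}K\Big(\sqrt\epsilon+\frac1R\Big)+\min\Big\{\frac1K,\frac{4\kappa\Lambda}{K^2}\Big\}\right]. \tag{6}
$$

This takes the place of IG's compression theorem (their Theorem 4.1). Grouping now contributes only the last variance term.

### 4.3 End-to-end computational rate

We run $n$ steps of (3) with $G_t=G(\beta_t)$, starting from $\beta_1=\operatorname{proj}_{\mathcal B}(0)$, and return the last iterate. If $\lambda>\nu$, we use $\lambda$ in place of $\nu$, which only improves the bounds. A run that is about to exceed its read budget stops and returns a fallback point.

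**Schedule I.** Take $K=Q=R=1$, $b=\lceil\kappa\rceil$ and $n=\lfloor T/(14b)\rfloor$. The fallback is $\beta_1$.

**Schedule II** (for large $T$). First spend $T'=\lceil T^{9/10}\rceil$ reads on an independent run of Schedule I, whose output is the fallback. Then take
$$
b=\lceil\kappa T^{1/20}\rceil,\quad R=\lceil T^{1/80}\rceil,\quad K=\lceil T^{2/5}\rceil,\quad Q=\Big\lceil\frac{Kb}{\sqrt{\kappa-1}}\Big\rceil,\quad n=\Big\lfloor\frac{T-2T'}{\bar S}\Big\rfloor,
$$
where $\bar S=2Kb(1+2R\sqrt{\kappa/b})+Q$.

**Theorem 4.2.** *Let $\kappa\ge2$ and $X,\nu>0$.*

*(a) For every integer $T\ge1$,*
$$
c\,\frac{X^2}{\nu^2}\min\Big\{1,\frac\kappa T\Big\}\le\mathfrak M_T(\infty)\le C\,\frac{X^2}{\nu^2}\min\Big\{1,\frac\kappa T\Big\}.
$$
*Schedule I attains the upper bound.*

*(b) If $1\le\Lambda_T\le T^{1/3}$ for all large $T$, then*
$$
\lim_{T\to\infty}T\,\mathfrak M_T(\Lambda_T)=\big(1+2\sqrt{\kappa-1}\big)^2\,\frac{X^2}{\nu^2}.
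$$
*Schedule II attains this limit.*

The lower bound in (b) is proved on data sets that satisfy all of IG's assumptions, with constants independent of $N$ and $T$. The restriction $\Lambda\le T^{1/3}$ holds for every data set once $T\ge\log^3N$. If $\beta^\star$ is interior, the $(\lambda+X^2)$-smoothness of $\mathcal L$ bounds the expected objective gap by $(\lambda+X^2)/2$ times the mean squared error.

The constant has a simple interpretation. In the worst case, a read of a failure has standard deviation $X$, and a read from a risk set has effective standard deviation $2X\sqrt{\kappa-1}$. The choice of $Q$ is the allocation of Neyman (1934) between the two, under which standard deviations add.

### 4.4 Conditions at the solution only

On a large domain, $\sup_{\mathcal B}\kappa(\beta)$ can be exponentially larger than $\kappa(\beta^\star)$, and the smallest curvature can be exponentially smaller than the curvature at $\beta^\star$. IG's theory uses the uniform quantities, whereas their numerical diagnostics are pointwise. The next result needs only pointwise bounds. Its algorithm also projects onto the intersection of $\mathcal B$ with a ball.

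**Theorem 4.3.** *Assume $\max_j\|x_j\|\le X$, $\kappa(\beta^\star)\le\kappa$ and $\nabla^2\mathcal L(\beta^\star)\succeq\nu I$. Let $D,\Gamma>0$ satisfy $D\ge\operatorname{diam}\mathcal B$ and $\Gamma\ge2X+\lambda\max_{\mathcal B}\|\beta\|$, and put*
$$
T_0=\Big(1+\frac{\kappa X^2}\nu\Big)\Big(1+\frac{\Gamma^2D^2X^4}{\nu^2}\Big).
$$

*(a) For every $T\ge1$, an algorithm with $T$ reads and $O(d)$ memory achieves*
$$
\mathbb E\|\widehat\beta-\beta^\star\|^2\le\frac{C\kappa X^2}{\nu^2T}+2D^2e^{-cT/T_0}.
$$

*(b) Fix $(X,\kappa,\nu,D,\Gamma)$. Uniformly over such instances with $\Lambda\le T^{1/3}$, an algorithm with the same resources achieves*
$$
\mathbb E\|\widehat\beta-\beta^\star\|^2\le(1+o(1))\big(1+2\sqrt{\kappa-1}\big)^2\frac{X^2}{\nu^2T}.
$$

### 4.5 First-order statistical efficiency

Now let the data be random, with $\lambda=0$, a fixed set $\mathcal B$, and $\|x_j\|\le X$. Write $\widehat\beta_N$ for a minimizer of the $N$-subject objective $\mathcal L_N$. As in IG, the classical limit of $\widehat\beta_N$ (Andersen and Gill, 1982) is a hypothesis.

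**Corollary 4.4.** *Suppose $\sqrt N(\widehat\beta_N-\beta_0)\Rightarrow\mathcal N(0,\mathcal I(\beta_0)^{-1})$. Suppose also that $\nabla^2\mathcal L_N(\widehat\beta_N)\succeq\nu I$ with probability tending to one, for a fixed $\nu>0$. Let $\widetilde\beta_N$ be the output of Theorem 4.3(a), with a fixed valid bound $\kappa$ and budget $T_N$. If $T_N/N\to\infty$, then $\sqrt N\|\widetilde\beta_N-\widehat\beta_N\|\to0$ in probability, and $\widetilde\beta_N$ has the same limit law as $\widehat\beta_N$.*

IG's corresponding condition is $T_N/\log T_N\gg N^{5/4}$, and their method stores more than $N^{1/4}$ auxiliary variables at that budget.

## 5 Limitations and conclusion

The full Cox solution can be approximated at the optimal rate, and with the optimal leading constant, without storing any normalizers.

Several qualifications apply. The minimax statements take the worst case over $N$, so they describe budgets smaller than a full pass. For $T\ge N$, an algorithm with unlimited memory can read everything. The exact constant is established for $\kappa\ge2$, and its lower bound uses a ridge term and a coordinate fixed by the constraint. Remark B.1 gives the same order without either. The relative remainder we prove for Schedule II is $O(T^{-1/80})$, so that schedule is not a tuning recommendation. The algorithms need valid bounds $\kappa$ and $\nu$. We report no experiments and make no claim about wall-clock time.

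## References

- M. Achab, A. Guilloux, S. Gaïffas and E. Bacry (2015). SGD with variance reduction beyond empirical risk minimization. arXiv preprint.
- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. Stuart (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32.
- A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58.
- P. Andersen and R. Gill (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10.
- J. Blanchet, D. Goldfarb, G. Iyengar, F. Li and C. Zhou (2017). Unbiased simulation for optimizing stochastic function compositions. arXiv:1711.07564.
- D. Cox (1972). Regression models and life-tables. *J. Roy. Statist. Soc. B* 34.
- G. Deligiannidis, P. Jacob, E. M. Khribch and G. Wang (2024, revised 2026). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
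- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- E. Gladin, A. Kroshnin, J.-J. Zhu and P. Dvurechensky (2025). Improved stochastic optimization of LogSumExp. arXiv preprint.
- E. Iashchinskaia and E. Gladin (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.
- L. Middleton, G. Deligiannidis, A. Doucet and P. Jacob (2019). Unbiased smoothing using particle independent Metropolis–Hastings. *AISTATS*.
- B. Nan, M. Emond and J. Wellner (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* 32.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.
- J. Neyman (1934). On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97.
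- A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets (2026). LongTails: automated research in optimization. arXiv:2611.13872.
- X. Wei, L. Zhou, B. Wang, C.-J. Lin and T. Yang (2026). A geometry-aware efficient algorithm for compositional entropic risk minimization. arXiv:2602.02877.
- L. Zeng, W. Tang, Z. Ren and Y. Ding (2026). Mini-batch estimation for deep Cox models: statistical foundations and practical guidance. arXiv:2408.02839.
- H. Zhang, L. Zuo, H. Wang and L. Sun (2024). Approximating partial likelihood estimators via optimal subsampling. arXiv:2210.04581.

## Appendix A. Stochastic gradients for LogSumExp terms

This appendix proves Proposition 3.1 (Sections A.1–A.3) and Lemma 3.2. The estimator depends only on ratios of weights, so we normalize $\mathbb EW=1$. We write $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$.

### A.1 Moment bounds

We first bound $\sigma^2$. Scale to $X=1$, and put $\gamma=\|g\|\le1$ and
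$$q=(1+\gamma)^2-\|Z-g\|^2\in[0,(1+\gamma)^2].$$
Since $\mathbb E[W\|Z-g\|^2]\le1-\gamma^2$, we have $\mathbb E[Wq]\ge2\gamma(1+\gamma)$. Hence
$$
\mathbb E[W^2q]\ge\frac{\mathbb E[(Wq)^2]}{(1+\gamma)^2}\ge4\gamma^2,\qquad\text{so}\qquad\sigma^2\le\kappa(1+\gamma)^2-4\gamma^2 .
$$
For $\kappa\ge2$, the last expression is nondecreasing on $[0,1]$. Its value at $\gamma=1$ gives the second bound in (1).

For one batch, write $f=h-g$, $\zeta=Af$ and $\bar A=\max\{A,1\}$. Then $\|f\|\le2X$ and $\|A-1\|_{L^2}\le\sqrt\epsilon$. The vector $\zeta$ is an average of $b$ copies of $W(Z-g)$, so it is centered and $\|\zeta\|_{L^2}=\sigma/\sqrt b\le2X\sqrt\epsilon$. From $\bar Af=\zeta+(1-A)_+f$ and $\mathbb Ef=\mathbb E[(1-A)f]$ we obtain
$$
\|f\|_{L^2}\le\|\bar Af\|_{L^2}\le4X\sqrt\epsilon,\qquad\|\mathbb Eh-g\|\le4X\epsilon . \tag{7}
$$
These bounds hold for every $b\ge1$. Bounds of this type are standard (Agapiou et al., 2017).

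### A.2 Unbiasedness

Index the two initial batches by $1,2$ in the order drawn. Define
$$
\phi(t)=\mathbb E\min\{A,t\},\qquad\omega=A_-\int_{A_-}^{A_+}\frac{dt}{\phi(t)^2},\qquad\Delta=A_+-A_-=pA_+ .
$$

**Lemma A.1.** *If $\epsilon\le1$, then $\phi(t)\ge\frac12\min\{t,1\}$, $\ \omega\le4p\bar A_1\bar A_2$, and $\|\omega-\Delta\|_{L^2}\le9\epsilon$.*

*Proof.* The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi(1)=1-\frac12\mathbb E|A-1|$. Therefore
$$(1-\sqrt\epsilon/2)\min\{t,1\}\le\phi(t)\le\min\{t,1\}.$$
Put $\omega_0=A_-\int_{A_-}^{A_+}\min\{t,1\}^{-2}dt$. Since $(1-x)^{-2}\le1+6x$ on $[0,\frac12]$, we have $\omega_0\le\omega\le(1+3\sqrt\epsilon)\omega_0$. Direct integration gives three cases.

- If $A_+\le1$, then $\omega_0=p=\Delta+p(1-A_+)$, and $p\le1-A_-$.
- If $A_-\le1\le A_+$, then $\omega_0=\Delta-(1-A_-)(A_+-1)$.
- If $A_-\ge1$, then $\omega_0=A_-\Delta=\Delta+(A_--1)\Delta$, and $\Delta\le A_+-1$.

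In each case, $\omega_0\le p\bar A_1\bar A_2$ and $|\omega_0-\Delta|\le|A_1-1||A_2-1|$. The first inequality gives the bound on $\omega$. By independence, the second gives $\|\omega_0-\Delta\|_{L^2}\le\epsilon$. Finally $\|\Delta\|_{L^2}\le\sqrt{2\epsilon}$, so
$$\|\omega-\Delta\|_{L^2}\le3\sqrt\epsilon(\sqrt{2\epsilon}+\epsilon)+\epsilon\le9\epsilon.\qquad\square$$

**Lemma A.2.** $g=\mathbb Eh+\frac12\mathbb E[\omega(h_+-h_-)]$.

*Proof.* Consider $\psi(t)=\mathbb E[\min\{A,t\}h]/\phi(t)$. This function is locally Lipschitz on $(0,\infty)$. By dominated convergence, $\psi(0+)=\mathbb Eh$ and $\psi(\infty)=\mathbb E[Ah]=g$. For almost every $t$, the quotient rule gives
$$
\phi(t)^2\psi'(t)=\mathbb E\big[\mathbf 1_{\{A_1>t\}}\min\{A_2,t\}(h_1-h_2)\big]=\mathbb E\big[\mathbf 1_{\{A_2\le t<A_1\}}A_2(h_1-h_2)\big].
$$
The second equality holds because the contribution of $\{A_1>t,A_2>t\}$ is antisymmetric in the two batches. Divide by $\phi(t)^2$ and integrate over $t$. Fubini's theorem applies since $\mathbb E\omega<\infty$, and yields
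$$g-\mathbb Eh=\mathbb E[\mathbf 1_{\{A_2<A_1\}}\omega(h_1-h_2)].$$
Symmetry completes the proof. $\square$

**Lemma A.3.** *Given the initial batches, $Y$ has mean $\omega$ and second moment at most $96\bar A_1^2\bar A_2^2$.*

*Proof.* If $p=0$, then $Y=\omega=0$. Otherwise consider a copy that is not set to zero. For $u\in[\rho,1)$, let $\tau(u)=\min\{l:u_l\le u\}$. This variable is geometric with success probability
$$
\alpha(u)=\mathbb P(UA_-/A'\le u)=\frac{\phi(A_-/u)}{A_-/u}.
$$
Since $\tau(u)\ge l$ exactly when $u_{l-1}>u$,
$$
\sum_{l=1}^\tau l(u_{l-1}-\rho)=\int_\rho^1\frac{\tau(u)(\tau(u)+1)}2\,du. \tag{8}
$$
A geometric variable satisfies $\mathbb E[\tau(\tau+1)\cdots(\tau+k-1)]=k!/\alpha^k$. The integrand therefore has mean $\alpha(u)^{-2}$ and second moment at most $6\alpha(u)^{-4}$.

The substitution $t=A_-/u$ gives $\int_\rho^1\alpha(u)^{-2}du=\omega$. Thus (8) has mean $\omega$, and by Minkowski's inequality its second moment is at most $6\omega^2$. Accounting for the factor $1/p$ and the probability $p$, we get mean $\omega$ and second moment at most $6\omega^2/p$ for $Y$. Now apply Lemma A.1. $\square$

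Lemmas A.2 and A.3 give $\mathbb EH=g$.

### A.3 Variance and cost

Let $\bar H$ be the conditional mean of $H$ given the initial batches. Expanding both sides verifies the identity
$$
2(\bar H-g)=\zeta_1+\zeta_2+(1-A_2)f_1+(1-A_1)f_2+(\omega-\Delta)(h_+-h_-).
$$
Independence, (7) and Lemma A.1 give $\|\bar H-g\|_{L^2}\le\sigma/\sqrt{2b}+13X\epsilon$. Hence
$$\mathbb E\|\bar H-g\|^2\le\frac{\sigma^2}{2b}+CX^2\epsilon^{3/2}.$$
By Lemma A.3, (7) and $\|\bar A\|_{L^2}\le2$,
$$
\mathbb E\|H-\bar H\|^2\le\frac{24}R\,\|\bar A_1\bar A_2(f_1-f_2)\|_{L^2}^2\le\frac{24}R(16X\sqrt\epsilon)^2 .
$$
Adding the two bounds proves (1).

For the cost, write $S=b(2+\sum_{r\le R}\tau_r)$, with $\tau_r=0$ for a copy that is set to zero. Lemma A.1 gives $\alpha(\rho)\ge1/(2\bar A_+)$. Given the initial batches, $\tau_r$ therefore has mean at most $2p\bar A_+$ and second moment at most $8\bar A_+^2$.

The product $p\bar A_+$ equals $\Delta$ if $A_+\ge1$, and is at most $1-A_-$ otherwise. In both cases it is at most $|A_1-1|+|A_2-1|$. Thus $\mathbb E\tau_r\le4\sqrt\epsilon$. Also $\mathbb E\tau_r^2\le8\,\mathbb E(\bar A_1^2+\bar A_2^2)\le64$. These bounds give (2) and complete the proof of Proposition 3.1. $\square$

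### A.4 Proof of Lemma 3.2

Put $\eta=1/(\nu t)$, $v=\beta_t-\beta^\star$ and $w=\nabla F(\beta_t)-\nabla F(\beta^\star)$. The point $\beta^\star$ is fixed by the exact projected gradient step. Nonexpansiveness of the projection therefore gives
$$
\mathbb E_t\|\beta_{t+1}-\beta^\star\|^2\le\|(1-\eta\lambda)v-\eta w\|^2+\eta^2V .
$$
We have $\langle w,v\rangle\ge(\nu-\lambda)\|v\|^2$ and $1-\eta\lambda\ge0$. Moreover,
$$(1-\eta\lambda)^2-2\eta(1-\eta\lambda)(\nu-\lambda)\le(1-\eta\nu)^2.$$
Consequently,
$$
t^2\,\mathbb E_t\|\beta_{t+1}-\beta^\star\|^2\le(t-1)^2\|v\|^2+\frac{V+\|w\|^2}{\nu^2}.
$$
Take expectations and sum over $t$. $\square$

## Appendix B. Cox regression

Let $\pi_i^\beta$ be the law on $\mathcal R_i$ with probabilities proportional to $e^{\beta^\top x_j}$. The mean and covariance of $x_j$ under this law are $\nabla a_i(\beta)$ and $\nabla^2a_i(\beta)$. In particular, $\|\nabla F\|\le2X$ and
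$$
\|\nabla F(\beta)-\nabla F(\beta^\star)\|\le\min\{2X,\ X^2\|\beta-\beta^\star\|\}. \tag{9}
$$

### B.1 Grouping bound

*Proof of Proposition 4.1.* By Proposition 3.1, $\mathbb E[H_k\mid I_k]=\nabla a_{I_k}(\beta)$. The average of the laws of $I_1,\dots,I_K$ is uniform on $\mathcal E$, so $G(\beta)$ is unbiased.

The second sum in (5) has variance at most $X^2/Q$. The conditional variances of the $H_k$ give the first and third terms of (6). It remains to bound $K^{-2}\sum_kv_k$, where $v_k=\mathbb E\|\nabla a_{I_k}-\mathbb E\nabla a_{I_k}\|^2$. Clearly $v_k\le X^2$.

For the other bound, let $\mathcal R_{i'}\subset\mathcal R_i$ and $\alpha=\pi_i^\beta(\mathcal R_i\setminus\mathcal R_{i'})$. As in IG's Lemma B.1, $\pi_i^\beta$ is a mixture that gives weight $1-\alpha$ to $\pi_{i'}^\beta$. Hence $\|\nabla a_i-\nabla a_{i'}\|\le2X\alpha$. Cauchy–Schwarz under the uniform law on $\mathcal R_i$ gives
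$$
\alpha^2\le\kappa\Big(1-\frac{n_{i'}}{n_i}\Big)\le\kappa\log\frac{n_i}{n_{i'}} .
$$
Let $\Lambda_k$ be the oscillation of $\log n_{i(u)}$ over the $k$th interval. Then $v_k\le4X^2\kappa\Lambda_k$. Since $n_{i(u)}$ is monotone in $u$, we have $\sum_k\Lambda_k\le\Lambda$. $\square$

### B.2 Upper bounds in Theorem 4.2

Imagine completing all $n$ steps regardless of the budget, and let $S_{\rm tot}$ be the number of reads they use. The squared error of the actual output is at most
$$
\|\beta_{n+1}-\beta^\star\|^2+\mathbf 1\{\text{budget exceeded}\}\,\|\text{fallback}-\beta^\star\|^2 . \tag{10}
$$
The bounds (2) hold for each of the $nK$ estimator calls, conditionally on the past. For either schedule, define $\bar S$ by the formula in Section 4.3. Then $S_{\rm tot}$ is at most $n\bar S$ plus a centered martingale, and Chebyshev's inequality gives
$$
\mathbb P(S_{\rm tot}>n\bar S+y)\le\frac{64nKb^2R^2}{y^2}\qquad(y>0). \tag{11}
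$$
Lemma 3.2 and the first bound in (9) give
$$
\mathbb E\|\beta_{t+1}-\beta^\star\|^2\le\frac{V+4X^2}{\nu^2t}. \tag{12}
$$

**Schedule I.** Since $\beta_1$ is the projection of zero, $\langle\beta_1,\beta_1-\beta^\star\rangle\le0$. Strong convexity and optimality of $\beta^\star$ then give
$$
\nu\|\beta_1-\beta^\star\|^2\le\langle\nabla\mathcal L(\beta_1),\beta_1-\beta^\star\rangle\le2X\|\beta_1-\beta^\star\| .
$$
So the fallback has squared error at most $4X^2/\nu^2$. This proves the upper bound when $n=0$, because then $T<28\kappa$.

Otherwise $n\ge T/(28b)$, $V\le CX^2$, and $n\bar S\le7bn\le T/2$. By (11), the budget is exceeded with probability at most $19b/T$. Now (10) and (12) give the bound $C\kappa X^2/(\nu^2T)$.

**Schedule II.** Implicit constants below depend only on $(X,\kappa,\nu)$, and are locally bounded in these parameters. Put $s=2\sqrt{\kappa-1}$. The schedule gives
$$
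R\sqrt\epsilon+\sqrt\epsilon+\frac1R=O(T^{-1/80}),\qquad\frac{b\Lambda}K=O(T^{-1/60}).
$$
Therefore
$$
V\le\frac{X^2(s^2+s)}{2Kb}\big(1+O(T^{-1/80})\big),\qquad\bar S=2Kb\Big(1+\frac1s\Big)\big(1+O(T^{-1/80})\big).
$$
Also $n\asymp T^{11/20}$ and $n\bar S=T(1-O(T^{-1/10}))$. It follows that
$$
\frac V{\nu^2n}\le\frac{(1+s)^2X^2}{\nu^2T}\big(1+O(T^{-1/80})\big).
$$
By (9) and (12), the sum in Lemma 3.2 is at most $4X^2+X^4(V+4X^2)(1+\log n)/\nu^2$. Its contribution to the error is $O(T^{-11/10}\log T)$.

Finally, (11) with $y=T'$ bounds the probability of exceeding the budget by $O(TbR^2/T'^2)=O(T^{-7/10})$. The fallback is independent of this event and has mean squared error $O(T^{-9/10})$. The second term of (10) thus has mean $O(T^{-8/5})$. $\square$

### B.3 Lower bound at every budget

We embed the usual biased-coin testing problem (see Agarwal et al., 2012) in a Cox data set, and hide each coin among rare subjects. Here and in Section B.4, we may assume that no row is read twice.

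Put
$$
f=\frac2\kappa,\qquad\gamma=\frac14\min\{1,\sqrt{\kappa/T}\},\qquad\lambda=\nu,\qquad\mathcal B=[-X/\nu,X/\nu]\times\{L\}.
$$
Create $m$ blocks of sizes $n,n^2,\dots,n^m$, with block $k+1$ earlier in time than block $k$. The earliest subject in each block fails and has covariate zero. All other subjects are censored. The risk set of the failure in block $k$ is then the union of blocks $1,\dots,k$.

Under hypothesis $\varsigma\in\{-1,1\}$, draw independent signs $\xi_1,\dots,\xi_m$ with mean $\varsigma\gamma$. Mark each censored subject independently with probability $f$. Marked subjects in block $k$ have covariate $\frac X2(\xi_k,1)$, and unmarked subjects have covariate zero.

As $n\to\infty$, block $k$ makes up a fraction tending to one of its risk set. Write $w=e^{X(\xi_k\beta_1+L)/2}$, where $\beta_1$ now denotes the first coordinate. In probability and uniformly on $\mathcal B$,
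$$
\partial_1a_k(\beta)\to\frac{X\xi_k}2\cdot\frac{fw}{fw+1-f},\qquad e^{a_k(2\beta)-2a_k(\beta)}\to\frac{fw^2+1-f}{(fw+1-f)^2}.
$$
For $w\ge1$, the second limit is at most $1/f=\kappa/2$. Moreover $w\to\infty$ uniformly as $L\to\infty$.

Choose $m$, then $L$, then $n$ sufficiently large. Under either hypothesis, with probability at least $0.9$, the instance is admissible and
$$
|\partial_1\mathcal L(\beta)-\nu\beta_1-\varsigma X\gamma/2|\le X\gamma/4\qquad(\beta\in\mathcal B).
$$
On this event, $\varsigma\beta_1^\star\le-X\gamma/(4\nu)$.

A read is informative about $\varsigma$ only if it finds a marked subject in a block whose sign has not yet been seen. Until then, that sign is independent of the transcript. By the chain rule, the Kullback–Leibler divergence between the two transcript laws is at most
$$
Tf\gamma\log\frac{1+\gamma}{1-\gamma}\le3Tf\gamma^2\le\frac38 .
$$
Pinsker's inequality bounds their total variation distance by $1/2$. Hence $\mathbb P(\varsigma\widehat\beta_1\ge0)\ge1/4$ under one of the hypotheses. Under that hypothesis, with probability at least $0.15$, the instance is admissible and the error is at least $X\gamma/(4\nu)$. Averaging over instances gives
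$$\mathfrak M_T(\infty)\ge0.15\,\frac{X^2\gamma^2}{16\nu^2},$$
which completes Theorem 4.2(a). $\square$

### B.4 Lower bound with the exact constant

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a smooth family of positive laws on a finite set has Fisher information at most $I$ for $|\vartheta|\le h$. Give $\vartheta$ the prior density $h^{-1}\cos^2(\pi\vartheta/(2h))$ on $[-h,h]$. Then every estimator $\widehat z$ of a smooth function $z(\vartheta)$ satisfies
$$
\mathbb E(\widehat z-z(\vartheta))^2\ge\frac{(\mathbb Ez'(\vartheta))^2}{I+\pi^2/h^2}. \tag{13}
$$
We construct a family in which every row carries the same information, so that adaptivity cannot help.

**The data.** Fix $p,\delta\in(0,1)$, and set
$$f_0=\frac{p^2}{\kappa-1},\qquad w=X\big(1+\sqrt{1-\delta^2}\big),\qquad\lambda=\nu.$$
The first $\lfloor\sqrt N\rfloor$ subjects fail at distinct times, and the rest are censored later. Given $\vartheta$, draw the rows independently as follows.

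- A failure has covariate $(X,0)$ with probability $\sin^2(\pi/4+\vartheta/2)$, and $(-X,0)$ otherwise. Its first coordinate has mean $X\sin\vartheta$.
- A censored subject has covariate $(w-X,\delta X)$ with probability $f(\vartheta)=\sin^2(\arcsin\sqrt{f_0}-\vartheta/2)$, and $(-X,0)$ otherwise.

All covariates have norm $X$. A nondegenerate Bernoulli variable with parameter $\sin^2(a\pm\vartheta/2)$ has Fisher information one. Fix the algorithm's random seed. The score of the transcript is then a sum of at most $T$ martingale differences, each with conditional variance one. Thus (13) applies with $I=T$ for all small $h$.

**The solution.** Define $P(z,\vartheta)$ by
$$\operatorname{logit}P=\operatorname{logit}f(\vartheta)+wz+\delta XL.$$
Put $z_0=(X-wp)/\nu$, and choose $L$ so that $P(z_0,0)=p$.

Failures form a vanishing fraction of every risk set. As $N\to\infty$, the law of large numbers therefore gives, in probability and uniformly for bounded $z$,
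$$
\partial_1\mathcal L(z,L)\to\Psi(z,\vartheta):=\nu z-X\sin\vartheta-X+wP,\qquad\kappa((z,L))\to1+\frac{(P-f)^2}{f(1-f)} .
$$
At $(z_0,0)$ we have $\Psi=0$, and the second limit equals
$$1+(\kappa-1)\frac{(1-f_0/p)^2}{1-f_0}<\kappa,$$
because $f_0<f_0/p<1$.

Choose $r>0$ and then $h>0$ so small that the following hold for $|\vartheta|\le h$. The second limit stays below $\kappa$ on $|z-z_0|\le r$, and the root $z(\vartheta)$ of $\Psi(\cdot,\vartheta)$ lies inside this interval. Take $\mathcal B=[z_0-r,z_0+r]\times\{L\}$.

With probability tending to one, the instance is then admissible, and $\beta^\star\to(z(\vartheta),L)$ in probability. For large $N$, every risk set has at least $N/2$ members, so $\Lambda\le1$. Linear predictors are bounded independently of $N$ and $T$, so IG's other assumptions hold as well.

Since $f'(0)=-\sqrt{f_0(1-f_0)}$, implicit differentiation gives
$$
z'(0)=\frac{X+wp(1-p)/\sqrt{f_0(1-f_0)}}{\nu+w^2p(1-p)} . \tag{14}
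$$

**Passing to the limit.** Projecting the output onto $\mathcal B$ cannot increase its error, so we may assume that all errors are bounded. Fix $T$ and let $N\to\infty$. By bounded convergence, the Bayes risk changes by $o(1)$, uniformly over algorithms, if we discard inadmissible instances and replace $z(\vartheta)$ by $\beta_1^\star$. Hence (13) gives
$$
\mathfrak M_T(1)\ge\frac{(\mathbb Ez'(\vartheta))^2}{T+\pi^2/h^2}.
$$
Letting $T\to\infty$ and then $h\to0$ shows that $\liminf_TT\,\mathfrak M_T(1)\ge z'(0)^2$. As $p,\delta\to0$, the right side of (14) tends to $(1+2\sqrt{\kappa-1})X/\nu$. This completes Theorem 4.2(b). $\square$

The same conclusion holds with $N=T^2$, as used in the abstract. Indeed, the objective depends smoothly on two empirical frequencies, up to an $O(N^{-1/2})$ perturbation. Chebyshev's inequality then shows that an instance is inadmissible with probability $O(1/N)$, and that $\mathbb E(\beta_1^\star-z(\vartheta))^2=O(N^{-1/2})$, uniformly in $|\vartheta|\le h$. If the number of failures is raised from $\lfloor\sqrt N\rfloor$ to $\lfloor N^{2/3}\rfloor$, the perturbation is $O(N^{-1/3})$ and the latter bound becomes $O(N^{-2/3})$. With this choice and $N=T^2$, both error terms are $o(1/T)$.

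**Remark B.1.** Neither the ridge term nor the constraint is responsible for the order of the bound. Suppose $\nu<X^2$, and take $d=1$, $\lambda=0$ and $\delta=0$. Choose $p<1/2$ with $4X^2p(1-p)>\nu$. Let a failure have covariate $X$ with fixed probability $p$, and $-X$ otherwise. Define $z_0$ by $P(z_0,0)=p$.

Now $\Psi=2X(P-p)$, the limiting curvature exceeds $\nu$ near $z_0$, and the minimizer is interior. Moreover,
$$z'(0)=\frac1{2X\sqrt{f_0(1-f_0)}}\ge\frac{\sqrt{\kappa-1}}{2Xp}.$$
As $4X^2p(1-p)\downarrow\nu$, the limiting value of $p$ is at most $\nu/(2X^2)$. The same proof therefore gives the asymptotic lower bound $(\kappa-1)X^2/(\nu^2T)$.

### B.5 Localization

The density of $\pi_i^\beta$ with respect to $\pi_i^{\beta^\star}$ lies between $e^{-2X\|\beta-\beta^\star\|}$ and $e^{2X\|\beta-\beta^\star\|}$. Also $\kappa(\beta)=\max_in_i\sum_j\pi_i^\beta(j)^2$, and a variance is a minimal mean squared deviation. Under the assumptions of Theorem 4.3, these facts give
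$$
\kappa(\beta)\le e^{4X\|\beta-\beta^\star\|}\kappa,\qquad\nabla^2\mathcal L(\beta)\succeq e^{-2X\|\beta-\beta^\star\|}\nu I . \tag{15}
$$

**Lemma B.2.** *Let $0<r\le1/X$, $\ell=\lceil16e^6\kappa X/(\nu r)\rceil$ and $n\ge1$. With $n(\ell+1)$ reads and $O(d)$ memory, one can compute $\bar\beta\in\mathcal B$ such that*
$$
\mathbb P(\|\bar\beta-\beta^\star\|>r)\le2\exp\Big(-\frac{cn\nu^2r^4}{\Gamma^2D^2}\Big).
$$

*Proof.* Define $\mathcal L_\ell$ by replacing each $a_i(\beta)$ in $\mathcal L$ with $\mathbb E\log(\ell^{-1}\sum_{k\le\ell}e^{\beta^\top x_{J_k}})$, where the $J_k$ are independent and uniform on $\mathcal R_i$. This function is convex. It has the unbiased gradient $\lambda\beta+h-x_I$, where $I$ is a uniform failure and $h$ is the value of a batch of size $\ell$ from $\mathcal R_I$. This gradient has norm at most $\Gamma$.

Within distance $r$ of $\beta^\star$, (7) and (15) give
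$$\|\nabla\mathcal L_\ell-\nabla\mathcal L\|\le\frac{4e^4\kappa X}\ell\le\frac{\nu r}{4e^2}.$$
For $\beta\in\mathcal B$ at distance exactly $r$, (15) and optimality give $\mathcal L(\beta)-\mathcal L(\beta^\star)\ge\nu r^2/(2e^2)$. Therefore
$$
\mathcal L_\ell(\beta)-\mathcal L_\ell(\beta^\star)\ge a:=\frac{\nu r^2}{4e^2}.
$$
By convexity, this also holds at all points of $\mathcal B$ farther from $\beta^\star$.

Run $n$ steps of projected SGD on $\mathcal L_\ell$ with step size $D/(\Gamma\sqrt n)$, and let $\bar\beta$ average the $n$ query points. Telescoping the squared distances to $\beta^\star$ and using convexity gives
$$
n\{\mathcal L_\ell(\bar\beta)-\mathcal L_\ell(\beta^\star)\}\le\Gamma D\sqrt n+\mathsf M_n,
$$
where $\mathsf M_n$ is a martingale with increments bounded by $2\Gamma D$. Put $y=a\sqrt n/(\Gamma D)$. Azuma's inequality bounds the probability in the lemma by $e^{-(y-1)_+^2/8}\le2e^{-y^2/16}$. $\square$

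*Proof of Theorem 4.3.* Compute $\bar\beta$ by Lemma B.2. Spend the remaining reads, with fresh randomness, on the problem restricted to
$$\mathcal B'=\{\beta\in\mathcal B:\|\beta-\bar\beta\|\le r\}.$$
If $\|\bar\beta-\beta^\star\|\le r$, the restricted problem has minimizer $\beta^\star$. By (15), it is then admissible with parameters $\kappa'=e^{8Xr}\kappa$ and $\nu'=e^{-4Xr}\nu$, which we supply to the algorithm. Otherwise the squared error is at most $D^2$, and the stopping rule still enforces the budget.

For (a), take $r=1/X$ and $n=\lfloor T/(2\ell+2)\rfloor$, followed by Schedule I. Since $\ell+1\le C(1+\kappa X^2/\nu)$, localization fails with probability at most $2e^{-cT/T_0}$ when $n\ge1$. Theorem 4.2(a) supplies the other term. If $n=0$, then $T\le CT_0$, and any point of $\mathcal B$ satisfies the claim for small enough $c$.

For (b), take $r=T^{-1/10}/X$ and $n=\lceil\sqrt T\rceil$, followed by Schedule II. Localization uses $O(T^{3/5})$ reads and fails with probability $\exp(-\Omega(T^{1/10}))$. We have $\kappa'\to\kappa$ and $\nu'\to\nu$, and the constants in Section B.2 are locally bounded. That section's estimates therefore apply to the remaining $T-O(T^{3/5})$ reads and give the claim. $\square$

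## Appendix C. Statistical consequence

*Proof of Corollary 4.4.* A fixed valid $\kappa$ exists, because $\kappa(\beta)\le e^{2X\|\beta\|}$ and $\mathcal B$ is bounded. Thus $D$ and $T_0$ do not depend on $N$. On the event that the curvature condition holds, Theorem 4.3(a) gives
$$
N\,\mathbb E\big[\|\widetilde\beta_N-\widehat\beta_N\|^2\mid\text{data}\big]\le\frac{C\kappa X^2N}{\nu^2T_N}+2ND^2e^{-cT_N/T_0}\longrightarrow0 .
$$
This event has probability tending to one. The conditional Markov inequality gives the first claim, and Slutsky's theorem gives the second. $\square$
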